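# The Deep Parametric PDE Method without Boundary Data: Divergence and Early Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** In option pricing, the deep parametric PDE method is trained on a bounded domain with no boundary term in the loss, although its convergence theory requires one. We analyse this training for wide tanh networks of any depth and baskets of any size. The loss tends to zero, but for a generic strike the $L^2$-error is unbounded, however large the domain. If the output scale is trained as well, the error diverges for every strike inside the domain and at every point of positive maturity. For analytic payoffs we find a sharp threshold at Gevrey order two of the tangent kernel. Early stopping repairs the method. On a domain of half-width $R$, a local average of the stopped network yields the price, the Greeks and the parameter sensitivities with error $e^{-cR^2}$, the best possible order without boundary data.

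## 1 Introduction

Pricing equations are posed on the whole space, whereas neural solvers are usually trained on a box. For a basket option, prices on the faces of the box are about as hard to obtain as prices inside. It is therefore attractive to minimise only the residuals of the equation and of the initial condition.

This is how Glau and Wunderlich [13] run their deep parametric PDE method, which learns the price for all times, states and model parameters at once. Their stability theorem includes a boundary residual. Their experiments omit it and are nevertheless accurate. Without that term the loss has many zeros, so the outcome depends on the training. One might expect that gradient descent, which favours smooth functions of small norm, supplies harmless boundary values and leaves only a small truncation error.

We show that this expectation fails in the long run, and that the smoothness of the network is a cause of the failure. We also show that accuracy of optimal order is reached at a finite training time.

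### 1.1 Literature Review

The method belongs to the family of deep Galerkin methods [25] and physics-informed networks [22]. Error bounds such as [6, 13, 24] rely on a well-posed boundary value problem. In the wide limit, training is governed by the neural tangent kernel [16, 27]. Global convergence in this limit is proved in [17], and for second-order optimisers in [23], with Dirichlet data built into the trial functions. The classical truncation estimates for the Black–Scholes equation [18] also need control of the boundary values.

Less is known when conditions are missing. For ordinary differential equations in economics, minimum-norm kernel solutions can satisfy an omitted condition at infinity [9]. In [12], missing boundary data are completed through the global relation. Failures of residual minimisation caused by nonlinear equations or discontinuous coefficients are studied in [11, 19]. To our knowledge, neither divergence nor an error bound has been proved for gradient training of a parabolic problem without boundary data.

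Several ingredients of our proofs are classical. Non-trivial solutions of the heat equation with zero initial value go back to Tychonoff [26]. The link between Gevrey order two in time and analyticity in space is familiar from control theory [20]. The idea that fast approximation can force instability is due, in another setting, to Platte, Trefethen and Kuijlaars [21]. Recovery of point values by duality and filtering follows [2, 14]. Early stopping is standard for inverse problems with noisy data [10], whereas our data are exact. Finally, kernels of smooth activations are known to generate spaces of smooth functions [15]. We need a quantitative version of this fact and include its proof.

### 1.2 Main Contribution

Our results hold for any number of assets and cover the highway architecture of [13].

- For basket calls, the loss tends to zero while the error near the money is unbounded for a generic strike (Theorem 1). The stability estimate of [13] thus fails along the training path once the boundary term is dropped.
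- For analytic payoffs that are not entire, training diverges if the kernel has Gevrey order below two and converges if the order is above two (Theorem 2). Gaussian initialisation gives order $3/2$.
- With random initial output, the price is not the limit at any point of positive maturity. With a trainable output scale, the error tends to infinity at every such point (Theorem 3).
- Early stopping and local averaging give the price and all its derivatives with an error of optimal order (Theorem 4).

Section 2 introduces the setting and two approximation lemmas. Divergence is treated in Section 3 and early stopping in Section 4. Section 5 verifies the properties of the kernels and transfers the divergence to finite width. We conclude in Section 6.

## 2 The Method without a Boundary Term

### 2.1 Pricing Problem and Loss Function

As in [13], the parameter is $\mu=(r,\sigma_1,\dots,\sigma_d,\hat\rho_1,\dots,\hat\rho_{d-1})$, and the correlations are $\rho_{ij}=\rho_{ji}=\prod_{l=i}^{j-1}\hat\rho_l$ for $i\le j$. It ranges over a compact box $\mathcal P\subset\mathbb R\times(0,\infty)^d\times(-1,1)^{d-1}$. All boxes have non-empty interior. In logarithmic prices $x$ and time to maturity $t$, put

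$$\mathcal L=\partial_t+\mathcal A,\qquad \mathcal A=r-\sum_i\Big(r-\frac{\sigma_i^2}2\Big)\partial_{x_i}-\frac12\sum_{i,j}\rho_{ij}\sigma_i\sigma_j\,\partial_{x_ix_j}.$$

The coefficients are polynomials in $\mu$. The price $u$ is the discounted expectation of the payoff $g$. It solves $\mathcal Lu=0$ on $(0,T]\times\mathbb R^d$ with $u|_{t=0}=g$. The basket call and its softplus localisation, with fixed $\lambda>0$, are

$$g_K=(B-K)_+,\qquad \hat u_K=\frac1\lambda\log\big(1+e^{\lambda(B-Ke^{-rt})}\big),\qquad B(x)=\frac1d\sum_ie^{x_i}.$$

We drop the index $K$ when the strike is fixed.

The computational domain is $D=[0,T]\times\overline\Omega\times\mathcal P\subset\mathbb R^\nu$, with $\Omega=x^0+(-R,R)^d$ and $\nu=3d+1$. Its points are written $z=(t,x,\mu)$. Let $Y=L^2(D)\times L^2(\Omega\times\mathcal P)$, with normalised measures and norm $\|\cdot\|$. The loss used in the experiments of [13] is

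$$\mathcal J(v)=\|\Lambda v-(0,g)\|^2,\qquad \Lambda v=(\mathcal Lv,\ v|_{t=0}).$$

Constants $c,C>0$ may change from line to line and never depend on the training time.

### 2.2 Wide Neural Networks

The network receives $z$ after an affine map of $D$ onto $[-1,1]^\nu$. In the wide limit, its initial output $V_0$ is a centred Gaussian field with covariance $\Gamma$. Training is governed by a tangent kernel $\Theta\succeq\Gamma$, meaning that $\Theta-\Gamma$ is positive semi-definite. Let $H_\Gamma\subset H$ be the reproducing kernel Hilbert spaces of $\Gamma$ and $\Theta$.

A function belongs to the Gevrey class $G^b$ if, for some $c$,

$$|v|_{b,c}=\sup_{\alpha,\,z}\frac{|\partial^\alpha v(z)|}{c^{|\alpha|}\,|\alpha|!^{\,b}}<\infty .$$

We say that the network has *order* $b>1$ if $G^a(D)\subset H_\Gamma$ for all $a<b$, and $|v|_{b,c}\le C\|v\|_H$ on $H$ for some $c,C$. By the closed graph theorem, the first inclusion is bounded for each norm $|\cdot|_{a,c}$.

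**Proposition 1.** *A tanh network of any depth, fully connected or of highway type, with Gaussian weights and biases has order $3/2$. A tanh network with one hidden layer whose inner parameters have density proportional to $e^{-|\vartheta|^p}$, $0<p\le2$, has order $1+1/p$.*

The kernels are specified, and the proposition is proved, in Section 5.1.

Let $\Lambda^*$ be the adjoint of $\Lambda\colon H\to Y$. Gradient flow for $\frac12\mathcal J$ in the training time $s$ reads

$$u_s=\hat u+V_0+v_s,\qquad \dot v_s=\Lambda^*y_s,\quad v_0=0,\qquad y_s=(0,g)-\Lambda u_s. \tag{1}$$

Its solution is $y_s=\mathcal E_sy_0$ and $v_s=\mathcal T_sy_0$, where $\mathcal E_s=e^{-s\Lambda\Lambda^*}$ and $\mathcal T_s=\int_0^s\Lambda^*\mathcal E_{s'}\,ds'$. The spectral theorem gives

$$\|\mathcal E_s\|\le1,\qquad\|\mathcal E_s\Lambda\|\le s^{-1/2},\qquad\|\mathcal T_s\|\le s^{1/2},\qquad 1-\mathcal T_s\Lambda=e^{-s\Lambda^*\Lambda}\ \text{ on }H. \tag{2}$$

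### 2.3 Approximation Properties

We use the following classical facts on a fixed box [4, 7].

- *Bernstein.* A polynomial of degree $N$ bounded by one is bounded by $C^N$ on any fixed bounded complex set. A function that is holomorphic and bounded by one on a fixed complex neighbourhood lies within $Ce^{-cN}$ of a polynomial of degree $N$.
- *Jackson.* On an interval, $f\in C^M$ lies within $(C/N)^M\|f^{(M)}\|_\infty$ of a polynomial of degree $N\ge2M$. On a box, the error is $O(1/N)$ for Lipschitz functions and $O(e^{-cN^{1/b}})$ in $G^b$.
- *Markov and Nikolskii.* On a cube of side $\ell$ in $\mathbb R^\nu$, a polynomial $p$ of degree $N$ satisfies $\|\partial^\alpha p\|_\infty\le(2N^2/\ell)^{|\alpha|}\|p\|_\infty/\alpha!$ and $\|p\|_\infty\le CN^\nu\ell^{-\nu/2}\|p\|_{L^2}$.

The first lemma shows that polynomial data are fitted very quickly. This is where the absence of a boundary term enters.

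**Lemma 1.** *Let $q=(q_1,q_0)\in Y$ be a pair of polynomials of degree at most $N$, bounded by one. There is a polynomial $w$ with*

$$\|\Lambda w-q\|\le(C/N)^N,\qquad\|w\|_H\le C^N\min\{N^N,e^{CN^2/R^2}\}.$$

*Consequently,*

$$\|\mathcal E_sq\|\le (C/N)^N+s^{-1/2}C^N\min\{N^N,e^{CN^2/R^2}\}. \tag{3}$$

*The constant can be chosen uniformly for $R\ge1$.*

*Proof.* Use the variables $(t,\xi,\mu)$ with $\xi=(x-x^0)/R$, and let $|p|_1$ be the sum of the absolute coefficients of a polynomial $p$. In degree $O(N)$, this norm is equivalent to the supremum norm up to a factor $C^N$. Moreover $\|p\|_H\le C^N|p|_1$, by Cauchy's estimates and $G^1\subset H$.

Let $I$ denote integration from $0$ to $t$, and put

$$p=q_0+Iq_1,\qquad w=\sum_{j=0}^{2N}(-\mathcal AI)^jp.$$

Then $w$ has degree $O(N)$, $w|_{t=0}=q_0$ and $\mathcal Lw=q_1+\mathcal A(\mathcal AI)^{2N}p$. A derivative in $x$ costs a factor $N/R$, and more than $N$ of them annihilate $p$. Hence

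$$|\mathcal A^jI^ip|_1\le C^j(1+N/R)^{\min\{2j,N\}}\,|p|_1/i!\,.$$

The choice $i=2N$, $j=2N+1$ bounds the defect. Summing over $i=j$, with either term of the minimum, bounds $w$. Finally, (3) follows from (2). ∎

As polynomials are dense in $Y$, so is the range of $\Lambda$. Thus $\mathcal E_s\to0$ strongly, and **the loss along (1) tends to zero for every payoff.**

The second lemma limits the derivatives of a function of moderate size.

**Lemma 2.** *Let $U$ be a box and $|f|_{b,c}\le e^{2n}$ on $U$, where $n\ge2$ is an integer. For $j=|\alpha|\le n$,*

$$\sup_U|\partial^\alpha f|\le n^C\Big(\frac{Cn^{b+1}}{\max\{j,1\}}\Big)^{j}\big(\|f\|_{L^2(U)}+e^{-n}\big).$$

*Proof.* Every point of $U$ lies in a cube $Q\subset U$ of side $\ell=c'n^{1-b}$. Let $p$ be the Taylor polynomial of $f$ of degree $3n-1$ at the centre of $Q$. If $c'$ is small, then on $Q$

$$|\partial^\alpha(f-p)|\le e^{2n}c^{3n}(3n)!^{\,b}\,\frac{(\nu\ell)^{3n-j}}{(3n-j)!}\le e^{-n}(3n/\ell)^j.$$

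The case $j=0$ and Nikolskii's inequality give $\sup_Q|p|\le n^C(\|f\|_{L^2(U)}+e^{-n})$. Now apply Markov's inequality, using $\alpha!\ge j!/\nu^j$. ∎

## 3 Divergence of the Training

In this section the domain is fixed but arbitrary. An *initial box* is a box $U=[0,\tau]\times\omega\times\mathcal P'\subset D$. For large $s$ we set

$$n=\lceil\log s\rceil,\qquad M=\lceil n/(\log n)^{5/4}\rceil,\qquad k=\lceil n/(\log n)^{5/2}\rceil .$$

These choices give $k\log n=o(M)$ and $M\log M=o(n)$.

The mechanism is as follows. By Lemma 1, the residual for a smooth payoff becomes so small that the equation prescribes the first $k$ time derivatives at $t=0$. They can be of size $k^{2k}$. By Lemma 2, a bounded network of order $b$ can only reach $k^{bk}$.

**Proposition 2.** *Let the network have order $b$ and let $U$ be an initial box. Let $h$ be a function on $\Omega$, which may depend on $s$, such that for a fixed $C_0\ge1$:*

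1. *$|h|\le C_0$, and $h$ lies uniformly within $e^{-M}$ of a polynomial of degree at most $C_0M$;*
2. *$|h|_{1,C_0}\le e^{C_0M}$ on $\omega$.*

*Then, as $s\to\infty$,*

$$\sup_{\omega\times\mathcal P'}|\mathcal A^kh|\le k^{(b+o(1))k}\big(1+\|\mathcal T_s(0,h)\|_{L^2(U)}\big).$$

*Proof.* Put $v=\mathcal T_s(0,h)$, $f_1=\mathcal Lv$ and $f_0=v|_{t=0}-h$. By (3) with $N=\lceil C_0M\rceil$, for large $s$,

$$\|(f_1,f_0)\|=\|\mathcal E_s(0,h)\|\le2e^{-M}.$$

Since $\|v\|_H\le C\sqrt s$, Lemma 2 applies to $v$ and $f_1$ on $U$, and to $f_0$ on $\omega\times\mathcal P'$. All derivatives of $f_0$ and $f_1$ of order at most $2k$ are therefore bounded by $n^{Ck}e^{-M}$. At $t=0$,

$$\partial_t^kv-(-\mathcal A)^kh=(-\mathcal A)^kf_0+\sum_{j<k}\partial_t^j(-\mathcal A)^{k-1-j}f_1 .$$

The right-hand side is at most $n^{Ck}e^{-M}\le1$ in modulus. Lemma 2 also gives

$$|\partial_t^kv|\le n^C(Cn^{b+1}/k)^k\big(1+\|v\|_{L^2(U)}\big).$$

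As $n=k^{1+o(1)}$, the claim follows. ∎

### 3.1 Basket Call Options

Write $u^K$ for the price and $u^K_s$ for the solution of (1) with strike $K$.

**Theorem 1.** *Let the network have order $b<2$, and let $V_0\in C^2(D)$ be any initial output, the same for all strikes. For every initial box $U$, every non-degenerate interval $J\subset B(\omega)$ and all sufficiently large $s$,*

$$\int_J\|u_s^K-u^K\|_{L^2(U)}\,dK\ \ge\ \exp\Big(\frac{\log s}{(\log\log s)^2}\Big). \tag{4}$$

*For all $K\in B(\Omega)$ outside a meagre set,*

$$\lim_{s\to\infty}\mathcal J(u^K_s)=0\qquad\text{and}\qquad\limsup_{s\to\infty}\|u_s^K-u^K\|_{L^2(D)}=\infty .$$

*For these strikes the error is unbounded in every neighbourhood of every point $(0,x,\mu)$ with $x\in\Omega$ and $B(x)=K$.*

*Proof.* We construct a portfolio of calls that the training amplifies. We may take $J=[K_*-\delta,K_*+\delta]$. Choose $x_*$ in the interior of $\omega$ with $B(x_*)=K_*$, and shrink $\omega$ around $x_*$ until $|B-K_*|<\delta$ on it. Define

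$$F(y)=y^{2k}(1-y^2)_+^{M+1},\qquad h(x)=F\big((B(x)-K_*)/\delta\big).$$

Then $|F|\le1$, $|F''|\le CM^2$ and $F\in C^M(\mathbb R)$. Cauchy's estimates give $|F^{(M)}|\le C^MM!$.

By Jackson's theorem, $F$ lies within $e^{-M}/2$ of a polynomial $P$ of degree $O(M)$ on the range of $(B-K_*)/\delta$. The function $P((B-K_*)/\delta)$ is entire and bounded by $e^{CM}$ on a complex neighbourhood of $\overline\Omega$. Bernstein's theorem now gives the first hypothesis of Proposition 2. On $\omega$, the function $h$ itself coincides with an entire function obeying such a bound. This gives the second hypothesis.

All derivatives of $h$ of order below $2k$ vanish at $x_*$. Hence

$$|\mathcal A^kh(x_*)|=(2k)!\,\Big(\frac1{2\delta^2}\sum_{i,j}\rho_{ij}\sigma_i\sigma_j\,\partial_iB(x_*)\,\partial_jB(x_*)\Big)^k\ge c^kk^{2k},$$

and Proposition 2 yields

$$\|\mathcal T_s(0,h)\|_{L^2(U)}\ge k^{(2-b-o(1))k}\ge\exp\big(cn/(\log n)^{3/2}\big). \tag{5}$$

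With $\varphi(K)=\delta^{-2}F''((K-K_*)/\delta)$ we have $h=\int_Jg_K\varphi(K)\,dK$ and $\int_J\varphi=0$. Furthermore,

$$u^K_s-u^K=\mathcal T_s(0,g_K)+\big(e^{-s\Lambda^*\Lambda}\hat u_K-u^K\big)+(V_0-\mathcal T_s\Lambda V_0).$$

The middle term is bounded uniformly in $s$ and $K\in J$, since the analytic functions $\hat u_K$ are bounded in $H$. The last term does not depend on $K$, so its integral against $\varphi$ vanishes. As $|\varphi|\le CM^2$, estimate (4) follows from (5).

For an initial box with rational endpoints and an integer $j$, consider the strikes $K\in B(\omega)$ with $\sup_s\|u^K_s-u^K\|_{L^2(U)}\le j$. This set is closed, by continuity in $K$, and it contains no interval, by (4). The countable union of these sets is the required meagre set. ∎

The blow-up thus occurs at the money, at any distance from the neglected boundary.

### 3.2 Analytic Payoffs and the Critical Order

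Smoothing the payoff does not help. For analytic payoffs no strikes need to be excluded, and the condition $b<2$ turns out to be sharp.

**Theorem 2.** *Let the payoff $g$ be real-analytic near $\overline\Omega$, and let (1) start from any $u_0\in H$.*

1. *If the network has order $b<2$ and $g$ does not extend to an entire function, then $\sup_s\|u_s\|_{L^2(U)}=\infty$ for every initial box $U$.*
2. *If the network has order $b>2$, then $u_s$ converges in $H$, and hence uniformly with all derivatives, to a function with zero loss.*

*Proof.* (1) Suppose that $u_s$ is bounded in $L^2(U)$. By (2), so is $\mathcal T_s(0,g)$. Proposition 2 applies to $h=g$, and $k$ runs through all large integers as $s$ grows. So for some $\beta<2$ and all $k$,

$$|\mathcal A^kg|\le Ck^{\beta k}\qquad\text{on }\omega\times\mathcal P'.$$

For fixed $x$, the function $\mathcal A^kg$ is a polynomial of degree $O(k)$ in $\mu$. Up to a factor $C^k$, the bound therefore holds at any fixed $\mu$, admissible or not. Choose $r=0$, $\sigma_i=\sqrt2$ and all other volatilities zero, so that $\frac14-\mathcal A=(\partial_{x_i}-\frac12)^2$. Then $\tilde g=e^{-\sum_jx_j/2}g$ satisfies $|\partial_{x_i}^{2k}\tilde g|\le C^kk^{\beta k}$ on $\omega$ for every $i$.

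Expand $\tilde g$ in Chebyshev polynomials on $\omega$. By Taylor's theorem in $x_i$, a coefficient whose $i$-th index is at least $2k$ is bounded by $C^kk^{\beta k}/(2k)!$. The coefficients decay faster than exponentially, so $g$ extends to an entire function. This is a contradiction.

(2) Fix $a\in(2,b)$. Let $\chi\in G^{a/2}$ equal one on $\Omega$ and have compact support in the region where $g$ is analytic. Then $|\widehat{\chi g}(\eta)|\le Ce^{-c|\eta|^{2/a}}$. With $A(\eta,\mu)$ the symbol of $\mathcal A$, the function

$$v(z)=(2\pi)^{-d}\int e^{i\eta\cdot x-tA(\eta,\mu)}\,\widehat{\chi g}(\eta)\,d\eta$$

satisfies $\Lambda v=(0,g)$. The exponential is bounded by $e^{Cj}$ on the complex neighbourhood of $D$ of radius $j/(j+|\eta|^2)$. Its derivatives of order $j$ are therefore at most $C^j(j+|\eta|^2)^j$. Integration gives $v\in G^a\subset H$. Hence $u_s=v+e^{-s\Lambda^*\Lambda}(u_0-v)$, which converges in $H$ to an element of $v+\ker\Lambda$. ∎

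The softplus payoff $\hat u_K|_{t=0}$ is analytic but not entire. For this payoff and $V_0=0$, training diverges for every strike under Gaussian initialisation. With one hidden layer and weight tails $e^{-|\vartheta|^p}$, it diverges for $1<p\le2$ and converges for $p<1$.

### 3.3 Evaluation at a Fixed Point

The preceding proofs locate the blow-up at short maturities. We now fix an arbitrary point and let $V_0$ be the Gaussian field with covariance $\Gamma$.

Besides (1), we consider a network whose output is multiplied by one trainable scalar $\gamma$, initialised at zero as in [1]. Its wide limit is the non-linear flow

$$u_s=\hat u+\gamma_s(V_0+v_s),\qquad\dot v_s=\gamma_s\Lambda^*y_s,\qquad\dot\gamma_s=\langle y_s,\Lambda(V_0+v_s)\rangle, \tag{6}$$

with $\gamma_0=0$, $v_0=0$ and again $y_s=(0,g)-\Lambda u_s$.

**Theorem 3.** *Let the network have any order $b>1$. Consider a basket call with any strike $K\in B(\Omega)$, and any point $z\in D$ with $t>0$.*

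1. *Along (1), $\mathbb P(|u_s(z)-u(z)|\le\varepsilon)\le C\varepsilon$ for all $s$ and $\varepsilon$.*
2. *Along (6), $\mathcal J(u_s)\to0$ almost surely, while $|u_s(z)-u(z)|\to\infty$ in probability.*

*Proof.* *Step 1: a direction that the loss does not see.* Fix $a\in(1,\min\{b,2\})$ and $f\in G^a(\mathbb R)$ that vanishes on $(-\infty,0]$ and is positive elsewhere. Tychonoff's series

$$W(\tau,y)=\sum_jf^{(j)}(\tau)\,\frac{y^{2j}}{(2j)!}$$

solves $W_\tau=W_{yy}$. Since $a<2$, it obeys $|\partial_\tau^iW|\le C^{i+1}i!^a$ for bounded $\tau$ and bounded complex $y$, so it is of class $G^a$. Put

$$w_0=e^{-rt}\,W\big(\sigma_1^2t/2,\ x_1+(r-\sigma_1^2/2)t-y_*\big),$$

where the constant $y_*$ makes the second argument vanish at $z$. Then $w_0\in H_\Gamma$, $\Lambda w_0=0$ and $w_0(z)>0$.

Normalise $w_0$ in $H_\Gamma$. We can write $V_0=\xi w_0+V'$ with $\xi$ standard normal and independent of $V'$. The pair $(\gamma_s,v_s)$ depends only on $\Lambda V_0=\Lambda V'$, where we read $\gamma_s=1$ for (1). Given $V'$, the value $u_s(z)$ is thus Gaussian with standard deviation $|\gamma_s|w_0(z)$. Hence

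$$\mathbb P(|u_s(z)-u(z)|\le\varepsilon)\le\mathbb E\min\Big\{1,\frac{\varepsilon}{|\gamma_s|w_0(z)}\Big\}.$$

This proves (1). For (2), it remains to show that $y_s\to0$ and $|\gamma_s|\to\infty$ almost surely. From now on, constants may depend on $V_0$, and $s$ is large.

*Step 2: a balance relation.* By Jackson's theorem in $G^b$, the singular values of $\Lambda\colon H_\Gamma\to Y$ are $O(\exp(-cj^{1/(b\nu)}))$. Expand $V_0$ in the right singular vectors. The coefficients are standard normal, hence almost surely $O(j)$. Truncation after $n^C$ terms gives $V^s\in H$ with

$$\|V^s\|_H\le n^C,\qquad\|\Lambda(V_0-V^s)\|\le s^{-2}.$$

System (6) is the gradient flow of $\frac12\|y_s\|^2$ on $\mathbb R\times H$. It therefore exists for all times, and $|\gamma_s|+\|v_s\|_H\le C\sqrt s$. We have $v_s=\Lambda^*p_s$ with $p_s=\int_0^s\gamma_{s'}y_{s'}\,ds'$ and $\|p_s\|\le Cs^{3/2}$. Differentiation verifies the following identity, a variant of the balance law in [8]:

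$$\gamma_s^2=\|v_s\|_H^2+2\langle p_s,\Lambda V_0\rangle .$$

The right-hand side equals $\|v_s+V^s\|_H^2-\|V^s\|_H^2+o(1)$. So $f_s=\gamma_s(v_s+V^s)$ satisfies

$$\|f_s\|_H\le|\gamma_s|(|\gamma_s|+n^C),\qquad\|y_s-(y_0-\Lambda f_s)\|\le Cs^{-3/2}. \tag{7}$$

As $\Lambda H_\Gamma$ is dense in $Y$ and $y_0\neq0$, almost surely $\dot\gamma_0=\langle y_0,\Lambda V_0\rangle\ne0$. Hence $\|y_s\|\le\|y_0\|-c$ for $s\ge1$. By (7), $\|f_s\|_H\ge c$, and therefore $|\gamma_s|\ge n^{-C}$.

*Step 3: decay of the loss.* Put $\epsilon=n^{-1/5}$. Both components of $y_0$ are Lipschitz. Jackson's theorem and Lemma 1 with $N=O(1/\epsilon)$ provide $w$ with $\|y_0-\Lambda w\|\le\epsilon$ and $\|w\|_H\le s^{o(1)}$.

Suppose that $\|y_s\|\ge3\epsilon$. For $s'\in[\sqrt s,s]$ we then have $\|y_{s'}\|\ge3\epsilon$, and (7) gives $\langle y_{s'},\Lambda(w-f_{s'})\rangle\ge\epsilon^2$. Consequently,

$$\|\dot v_{s'}\|_H\ge\frac{|\gamma_{s'}|\,\epsilon^2}{\|w\|_H+\|f_{s'}\|_H}\ge\frac{\epsilon^2}{s^{o(1)}+|\gamma_{s'}|}\ge\frac{c\epsilon^2}{\sqrt{s'}}.$$

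This implies $\|y_0\|^2\ge\int_{\sqrt s}^s\|\dot v_{s'}\|_H^2\,ds'\ge c\epsilon^4n=cn^{1/5}$, which is false for large $s$. Thus $\|y_s\|\le3n^{-1/5}$.

*Step 4: the cost of the kink.* The function $\phi=(\hat u+f_s)|_{t=0}$ satisfies $\|\phi-g\|_{L^2}\le Cn^{-1/5}$. Let $m=\lceil C+\log(1+\|f_s\|_H)\rceil$. By Lemma 2, the second derivatives of $\phi$ are at most $m^C$.

Take second differences in $x_1$ with a small step $\delta$, on an interior box through which $\{B=K\}$ passes. For $\phi$ they are at most $m^C\delta^2$. For $g$ they are at least $c\delta$ on a set of measure $c\delta$. Hence

$$\|\phi-g\|_{L^2}\ge c\delta^{3/2}-m^C\delta^2 .$$

Choosing $\delta$ as a large negative power of $m$ gives $\|\phi-g\|_{L^2}\ge m^{-C}$, so $m\ge n^c$. By (7), $|\gamma_s|\ge\exp(n^{c})$ with a smaller $c$. ∎

## 4 Early Stopping

We return to (1) for a basket call and let the domain grow. The kernels and the initial output $V_0\in C^2$ are fixed in the rescaled variables

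$$\zeta=(t,\xi,\mu),\qquad\xi=(x-x^0)/R.$$

In this section, constants do not depend on $R$. For $M>0$, define the local average

$$\bar u(\zeta)=\int_{W}\Phi(\zeta-\zeta')\,u_s(\zeta')\,d\zeta',\qquad\Phi(\zeta)=\prod_{i=1}^\nu e^{-M\zeta_i^2}\,\frac{\sin M\zeta_i}{\pi\zeta_i},$$

over the window $W=[0,T]\times[-\frac14,\frac14]^d\times\mathcal P$.

**Theorem 4.** *Let the network have any order $b>1$, and let $Z\subset(0,T)\times\mathbb R^d\times\operatorname{int}\mathcal P$ be compact. For every sufficiently small $\kappa>0$ there are $\theta,c>0$ such that, with $s=e^{\kappa R^2}$ and $M=\theta R^2$,*

$$\sup_Z|\partial^\alpha(\bar u-u)|\le C_\alpha\,e^{-cR^2}$$

*for all large $R$ and every derivative $\partial^\alpha$ in time, state and parameters.*

The order cannot be improved by a method that sees only the loss. Adding to the payoff the indicator of a unit cube adjacent to $\Omega$ leaves the loss unchanged, but moves the price on $Z$ by at least $e^{-CR^2}$.

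*Proof.* Choose a small $\delta>0$ such that, for large $R$, the set $Z$ has distance at least $2\delta$ from $\partial W$ in each rescaled variable. We prove the case $\alpha=0$ for complex $\zeta$ within $1/M$ of $Z$. Cauchy's estimates then give the other cases.

*Step 1: the average reproduces $u$.* Let $f$ be holomorphic and bounded by $S$ on the rectangle $|\operatorname{Re}y|\le\delta$, $|\operatorname{Im}y|\le\eta$, where $\eta\le\delta^2$ is fixed. For $|y_*|\le1/M$ and large $M$,

$$\Big|\int_{-\delta}^\delta e^{-M(y_*-y)^2}\frac{\sin M(y_*-y)}{\pi(y_*-y)}f(y)\,dy-f(y_*)\Big|\le C_\eta Se^{-M\eta/2}.$$

To see this, split the sine into two exponentials and move the path to the upper and the lower part of the boundary, respectively. The residue contributes $f(y_*)$. On the new paths the kernels are $O(\exp(-M|\operatorname{Re}y|^2-M|\operatorname{Im}y|/2))$.

The Gaussian integral representing $u$ extends holomorphically to all complex $x$, and to $(t,\mu)$ within $2\delta$ of their range in $Z$. There it satisfies $|u|\le C\exp(C|\operatorname{Re}x|+C|\operatorname{Im}x|^2)$. We may thus take $S=\exp(CR+C\eta^2R^2)$ and apply the estimate in each variable. With $\eta$ a small multiple of $\theta$, the error is $O(e^{-cR^2})$. Outside the cube of half-side $\delta$, we use $|\Phi|\le R^Ce^{-M\delta^2}$ and $u\le e^{CR}$.

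It remains to bound $\int_W\Phi(\zeta-\cdot)\,e$ for the error $e=u-u_s$.

*Step 2: a priori bounds.* Write $\hat u=\varsigma(m)$, with $\varsigma$ the softplus function and $m=B-Ke^{-rt}$. A direct computation gives

$$\mathcal L\hat u=r\big(\varsigma(m)-m\varsigma'(m)\big)-\frac{\varsigma''(m)}{2d^2}\sum_{i,j}\rho_{ij}\sigma_i\sigma_je^{x_i+x_j}.$$

This is bounded for $x\in\mathbb R^d$. The no-arbitrage bounds $m_+\le u\le B$ show that $u-\hat u$ is bounded as well. Hence $\|y_s\|\le\|y_0\|\le C$, and $|e|\le C\sqrt s$ on $D$ by (2). Note also that $\Lambda e=y_s$.

*Step 3: duality.* For each $\mu$, let $\varphi$ be the bounded solution on $[0,T]\times\mathbb R^d$ of

$$(-\partial_t+\mathcal A^*)\varphi=1_W\,\Phi(\zeta-\cdot),\qquad\varphi|_{t=T}=0 .$$

Let $\tilde\varphi$ solve the same problem without the factor $1_W$. Duhamel's formula gives $|\tilde\varphi|\le R^C$ and $|\varphi-\tilde\varphi|\le R^Ce^{-M\delta^2}$. Where $|\xi|_\infty\ge\frac12$, the distance in $x$ to the source of $\varphi$ is at least $R/4$. There $|\varphi|+|\nabla_x\varphi|\le R^Ce^{-c_0R^2}$, with $c_0$ independent of $\kappa$ and $\theta$.

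Let $\chi(\xi)$ be a cut-off supported in $(-1,1)^d$ and equal to one on $[-\frac12,\frac12]^d$. Test $\mathcal Le$ with $\chi\varphi$ and integrate by parts. Terms containing derivatives of $\chi$ contribute $O(\sqrt s\,R^Ce^{-c_0R^2})$. For $\kappa\le c_0$ we obtain, after replacing $\chi\varphi$ by $\tilde\varphi$,

$$\int_W\Phi(\zeta-\cdot)\,e=\langle y_s,f\rangle+O(e^{-cR^2}). \tag{8}$$

Here $f=(\tilde\varphi,\tilde\varphi|_{t=0})$, up to the constant factors that normalise the measures, and the pairing is bilinear.

*Step 4: the residual is almost orthogonal to $f$.* The Fourier transform of a factor of $\Phi$ is the convolution of $1_{[-M,M]}$ with a Gaussian density of variance $2M$. At frequency $\omega$ it is at most $\exp(M/4-\omega^2/(8M))$. In the variable $\xi$, the symbol of $\mathcal A^*$ is $O(1+|\omega|^2/R^2)$ for bounded complex $\mu$.

If $\theta$ is small, Duhamel's formula in Fourier variables therefore shows that $\tilde\varphi$ is holomorphic and bounded by $e^{CM}$ on a fixed complex neighbourhood of the rescaled domain. The constant $C$ does not depend on $\theta$. So $f$ lies within $e^{-M}$ of a polynomial pair $q$ of degree $N=\lceil CM\rceil$, with $|q|\le R^C$. Since $\mathcal E_s$ is self-adjoint, (3) gives

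$$|\langle y_s,q\rangle|=|\langle y_0,\mathcal E_sq\rangle|\le R^C\Big((C/N)^N+e^{(C\theta-\kappa/2)R^2}\Big).$$

Choosing $\theta\le\kappa/(4C)$ and inserting this into (8) completes the proof. ∎

Estimate (3) thus drives both phenomena. At $\log s=\kappa R^2$ it removes the smooth part of the residual, while the unknown boundary values are still too small to affect the domain of interest. Later it forces time derivatives that a bounded network cannot have.

## 5 Details Regarding the Networks

### 5.1 Regularity of the Kernels

Let $\psi=\tanh$. For a kernel $\Gamma$ with centred Gaussian field $G$, write $\psi[\Gamma](z,z')=\mathbb E\,\psi(G(z))\psi(G(z'))$, and define $\psi'[\Gamma]$ likewise. In the tangent parametrisation, each layer of the wide network carries a pair $(\Gamma,\Theta)$, computed by the following rules [16, 27].

- An affine layer gives $(\tilde\Gamma,\tilde\Gamma+c_2\Theta)$, where $\tilde\Gamma=c_0+c_1z\cdot z'+c_2\Gamma$ with $c_0,c_2>0$ and $c_1\ge0$. In the first layer, $\Gamma=\Theta=0$ and $c_1>0$.
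- An activation gives $(\psi[\Gamma],\psi'[\Gamma]\Theta)$.
- Entrywise multiplication by a gate with pair $(\Gamma',\Theta')$ gives $(\Gamma\Gamma',\Theta\Gamma'+\Gamma\Theta')$. One minus that gate has the pair $(1+\Gamma',\Theta')$.
- A highway layer is the sum of a gated new activation and the gated previous layer. The two pairs add.

The output layer is affine, so $\Theta\succeq\Gamma$. For one hidden layer with inner parameters $\vartheta=(w,\beta)$ of density $\pi$, we have

$$\Gamma=\mathbb E\,\psi(w\cdot z+\beta)\psi(w\cdot z'+\beta),\qquad\Theta=\Gamma+(1+z\cdot z')\,\mathbb E\,\psi'(w\cdot z+\beta)\psi'(w\cdot z'+\beta).$$

*Proof of Proposition 1. Upper bound.* It suffices that $\Theta$ has a Hilbert space valued feature map $\Psi$ with $\|\partial^\alpha\Psi\|\le C^{|\alpha|+1}|\alpha|!^b$. This property passes to sums and, by Leibniz's rule, to products of kernels.

Since $\psi$ is bounded on a complex strip, $|\psi^{(i)}|\le C^{i+1}i!$. For one hidden layer the claim then follows from $(\mathbb E|\vartheta|^{2j})^{1/2}\le C^{j+1}j!^{1/p}$.

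For deep networks, suppose that $\Gamma$ has the property with $b=3/2$, and let $|\alpha|=j\ge1$. Faà di Bruno's formula writes $\partial^\alpha\psi(G)$ as a sum over the partitions of $j$ objects into $i$ blocks of sizes $j_1,\dots,j_i$. Each term is $\psi^{(i)}(G)$ times $i$ derivatives of $G$. A centred Gaussian variable satisfies $\|X\|_{L^{2i}}\le\sqrt{2i}\,\|X\|_{L^2}$. Hölder's inequality and $i!\prod_lj_l!\le j!$ therefore give

$$\|\partial^\alpha\psi(G)\|_{L^2}\le C^j\sum\Big(i!\prod_lj_l!\Big)^{3/2}\le C^jj!^{1/2}\sum i!\prod_lj_l!=C^j2^{j-1}j!^{3/2}.$$

The same holds for $\psi'$. Induction over the layers finishes this part.

*Lower bound for one hidden layer.* We only use $\pi\ge ce^{-C|\vartheta|^p}$. A function $\int\mathfrak a(\vartheta)\psi(w\cdot z+\beta)\,d\vartheta$ has squared norm at most $\int|\mathfrak a|^2/\pi$ in $H_\Gamma$.

Let $f\in G^a(D)$ with $1<a<1+1/p$. It extends to a compactly supported function of the same class on $\mathbb R^\nu$ [3]. Fourier inversion in polar coordinates gives

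$$f(z)=\int_{S^{\nu-1}}f_\omega(\omega\cdot z)\,d\omega,$$

with profiles $f_\omega$ that are uniformly of class $G^a$. After a Gevrey cut-off, which changes nothing on $D$, they are supported in a fixed interval $[-L,L]$ and satisfy $|\hat f_\omega(\eta)|\le Ce^{-c|\eta|^{1/a}}$.

For $j\ge0$ put $w_j=2^{j/(p+1)}$, so that $2^j/w_j=w_j^p$. With a large constant $A$, define

$$\kappa_j(y)=e^{-Aw_j^2y^2}\frac{\sin2^jy}{\pi y},\qquad\kappa_{-1}=0,\qquad f_{\omega,j}=f_\omega*(\kappa_j-\kappa_{j-1}).$$

Then $\sum_jf_{\omega,j}=f_\omega$ uniformly. The multiplier $\hat\kappa_j-\hat\kappa_{j-1}$ is bounded by one. It is $O(e^{-cw_j^{2p}})$ for $|\eta|\le2^{j-2}$, and $O(e^{-c\eta^2/w_j^2})$ for $|\eta|\ge2^{j+1}$. On the strip $|\operatorname{Im}y|\le\pi/(2w_j)$, Fourier inversion thus gives

$$|f_{\omega,j}|\le Ce^{-cw_j^{p'}},\qquad p'=\min\{2p,(p+1)/a\}>p .$$

Where $|\operatorname{Re}y|\ge2L$, the convolution is also at most $C\exp(Cw_j^p-Aw_j^2|\operatorname{Re}y|^2/16)$. Taking the geometric mean there, we obtain on the whole strip

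$$|f_{\omega,j}(y)|\le C\exp\Big(-cw_j^{p'}-\frac A{32}\,w_j^2\,|\operatorname{Re}y|^2\,1_{\{|\operatorname{Re}y|\ge2L\}}\Big). \tag{9}$$

For a scalar $w\in[w_j,2w_j]$ we have the exact representation

$$f_{\omega,j}(y)=\frac w{2\pi i}\int_{\mathbb R}\Big[f_{\omega,j}\Big(y'+\frac{i\pi}{2w}\Big)-f_{\omega,j}\Big(y'-\frac{i\pi}{2w}\Big)\Big]\psi\big(w(y-y')\big)\,dy'.$$

Indeed, the bracket has integral zero, so both sides vanish at infinity. Their derivatives agree because $w\psi'(wy)$ has the Fourier transform $(\pi\eta/w)/\sinh(\pi\eta/(2w))$.

Average over $w$, integrate over $\omega$ and substitute $\vartheta=(w\omega,-wy')$. The reciprocal of the density is at most $C\exp(Cw_j^p(1+|y'|^p))$. As $p\le2$, estimate (9) with $A$ large bounds the $H_\Gamma$-norm of the $j$-th piece by $Ce^{-cw_j^{p'}}$. These bounds are summable, so $f\in H_\Gamma$.

*Lower bound for deep networks.* The first term of the Hermite expansion gives

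$$\psi[\tilde\Gamma](z,z')\succeq m(z)m(z')\,\tilde\Gamma(z,z'),\qquad m(z)=\mathbb E\,\psi'(G(z))>0 .$$

Gaussian expectations of bounded functions are analytic in a positive variance. By induction, all variances are analytic in $z$, and so is $m$.

Let $\Gamma^l$ be the covariance of the $l$-th hidden layer. For a dense layer, use $\tilde\Gamma\succeq c_2\Gamma^l$. For a highway layer, keep only the gated previous layer and use $\tilde\Gamma\succeq c_0$ for its gate. In both cases $\Gamma^{l+1}\succeq c\,m(z)m(z')\Gamma^l$, so $H_{\Gamma^{l+1}}\supset mH_{\Gamma^l}$. As $mG^a=G^a$, the inclusion proved for the first layer with $p=2$ passes to the output. ∎

### 5.2 Networks of Finite Width

For one hidden layer we justify the limiting flows by the standard lazy training argument [5, 17]. Let

$$V=m^{-1/2}\sum_{j=1}^mc_j\psi(w_j\cdot z+\beta_j)$$

have independent standard normal initial parameters, and train all of them by gradient flow for $\frac12\mathcal J$.

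**Corollary.** *Let $K\in B(\Omega)$ lie outside a meagre set and let $\varepsilon>0$. There is a training time at which, for all sufficiently large $m$ and with probability at least $1-\varepsilon$, the loss is below $\varepsilon$ and the $L^2(D)$-error exceeds $1/\varepsilon$. With the trainable scale of (6), this holds for every $K\in B(\Omega)$ and for the error at any prescribed point with $t>0$.*

*Proof.* Fix $s$. By the central limit theorem in a Sobolev space of high order, the initial output converges in law to $V_0$ in $C^2(D)$. The loss decreases, so the residual and the scale are bounded in probability on $[0,s]$.

The first two parameter derivatives of $c\psi(w\cdot z+\beta)$ grow polynomially in the parameters, measured in $C^2(D)$. With probability tending to one, all initial parameters are at most $\log m$ in modulus. Each velocity carries the factor $m^{-1/2}$, so every parameter moves by $O(m^{-1/3})$. By the law of large numbers, the empirical tangent kernel then converges to $\Theta$ uniformly on $[0,s]$, with two derivatives in each argument. The output solves (1) or (6) with this kernel in place of $\Theta$. Gronwall's lemma gives convergence in law to $u_s$ in $C^2(D)$.

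The second claim now follows from Theorem 3. For the first, apply Theorem 1 with initial output zero. The additional term $V_0-\mathcal T_s\Lambda V_0$ has variance at most $\Theta(z,z)$ at $z$, by (2) and $\Gamma\preceq\Theta$. It is therefore bounded in probability in $L^2(D)$, uniformly in $s$. ∎

## 6 Conclusions

For wide networks, the boundary term cannot be replaced by the implicit bias of gradient descent. Without it, the loss of a tanh network vanishes while the pricing error grows without bound. For analytic payoffs, the dividing line is Gevrey order two. At a suitable finite time, the same training contains the price and all its sensitivities to the best order that the truncated domain permits. The stopping time is therefore a regularisation parameter, and a smaller loss need not mean a better price.

The results concern gradient flow for the exact loss in the tangent parametrisation. They do not cover Adam at the width used in [13], and being asymptotic, they do not contradict the experiments reported there. Our constants depend on the number of assets, and we make no claim on the cost of the average in Theorem 4. The borderline order $b=2$ remains open, as does the question whether Theorem 1 has any exceptional strikes.
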